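# MINIMAX SPLINE SIEVE ESTIMATION WITH INTERVAL CENSORED DATA UNDER AN ARBITRARY MONITORING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rates for spline sieve estimators with case 2 interval censored data are usually derived for monitoring times that are separated and have densities. We remove both requirements. Suppose that, on a bounded monitoring window, the distribution function has Hölder smoothness $p>1$ and a density bounded away from zero. For every monitoring distribution $G$ and sample size $n\ge2$, we show that the minimax squared Hellinger risk is of order $N_n(G)/n$, where $N_n(G)$ counts the cells of an explicit partition. The constants do not depend on $G$ or $n$. This risk is attained, without knowledge of $G$, by a monotone spline sieve maximum likelihood estimator of order $l\ge p+1$ whose knots are computed from the monitoring times. Unknown smoothness adds a term of order $(\log n)/n$ to the bound. For two such event times, joined by a Clayton copula and monitored inside the window, we obtain a root-$n$ asymptotically normal estimator of the association parameter with a closed-form standard error.

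2020 Mathematics Subject Classification: 62N02, 62G05, 62G20.

Keywords and phrases: association parameter, case 2 interval censored data, knot placement, minimax risk, spline-based sieve estimator.

## 1. Introduction

An event time $T$ is case 2 interval censored when we learn only its position relative to two monitoring times $U\le V$. How well its distribution can be estimated depends on the law $G$ of $(U,V)$. In practice this law is often irregular: visits cluster on scheduled dates, some periods have no visits, and some subjects return almost at once.

The non-parametric maximum likelihood estimator was studied by Groeneboom and Wellner [11]. When $G$ has a density that is positive on the diagonal, the pointwise minimax rate is $(n\log n)^{-1/3}$; see Birgé [2] and Groeneboom and Ketelaars [10]. For smooth distributions and separated monitoring times, Groeneboom [9] obtained the rate $n^{-2/5}$.

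Wu and Gao [16] estimated a distribution function with $p$ derivatives by maximizing the likelihood over monotone splines. Their main theorem gives the $L_2$ rate $n^{-\min\{pv,(1-v)/3\}}$ with about $n^v$ knots, $v\le 1/(4p)$, which is never faster than $n^{-1/4}$. It requires $V-U$ to be bounded below, the densities of $U$ and $V$ to be bounded below, and the knots to be quasi-uniform. In the Cox model, Zhang et al. [18] obtained the better rate $n^{-p/(2p+1)}$, again for separated monitoring times with a density. A common practical choice is about $n^{1/3}$ knots at empirical quantiles, as in Wu and Halabi [17].

For bivariate data under a copula model, Wu and Gao [16] proved that their two-stage estimator of the association parameter is consistent. They left open the construction of a simple standard error. Sun et al. [13] and Sun and Ding [14] proved asymptotic normality of related estimators under regularity conditions on the monitoring times.

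We consider distribution functions with smoothness $p>1$ and density bounded below, and obtain three results.

1. We determine the minimax Hellinger risk for each $G$, up to constants free of $G$ and $n$. One rule for placing the knots makes the sieve estimator attain it for all $G$. To our knowledge, neither a formula nor a rule of this kind was available. For separated monitoring times the same holds in the metric of [16]. In that case the rate $n^{-p/(2p+1)}$ is improved exactly when both marginal monitoring laws are singular.
2. We give a version that does not use the smoothness constants and adds only a term of order $(\log n)/n$.
3. We construct a root-$n$ normal estimator of the Clayton parameter, with an explicit standard error, for any joint law of monitoring times inside the window.

Several ideas are borrowed. Partitions that equalize a local approximation error go back to Birman and Solomyak [3] and de Boor [4]. Edmunds et al. [8] counted such cells to obtain two-sided bounds on approximation numbers. For design-dependent rates in regression, see [12]. Our likelihood bound, Lemma 1, uses a bounded substitute for the log-likelihood ratio in the manner of Baraud and Birgé [1]. It also uses the contraction of a convex Hellinger ball that Compton et al. [7] applied to mixtures. The association estimator uses orthogonal estimating equations and cross-fitting [6].

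Section 2 defines the estimators and Section 3 states the theorems. Section 4 evaluates the risk in examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Spline-Based Semiparametric Estimation

### 2.1. Model and likelihood

We first treat one margin. Rescale time so that $0\le U\le V\le1$, and let $(U,V)$ be independent of $T$. The law $G$ is arbitrary; in particular, $U=V$ is allowed. Let $\mathcal F$ be the set of nondecreasing functions from $[0,1]$ to $[0,1]$, and let $F_0\in\mathcal F$ be the restriction of the distribution function of $T$.

We observe independent copies $X_1,\dots,X_n$ of $X=(U,V,\Delta)$, where $\Delta=1,2,3$ according as $T\le U$, $U<T\le V$ or $T>V$. Let $\mu$ be the product of $G$ and counting measure. The $\mu$-density of $X$ is $q_{F_0}$, where
$$q_F(u,v,1)=F(u),\qquad q_F(u,v,2)=F(v)-F(u),\qquad q_F(u,v,3)=1-F(v).$$
The log-likelihood is $\sum_i\log q_F(X_i)$. We use the Hellinger distance $h$ and the distance $d_1$ of [16]:
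$$h^2(F,F_0)=\int(\sqrt{q_F}-\sqrt{q_{F_0}})^2d\mu,$$
$$d_1^2(F,F_0)=\int\{(F-F_0)^2(u)+(F-F_0)^2(v)\}\,dG.$$
For each $(u,v)$, total variation is bounded by Hellinger distance. Hence
$$d_1^2\le2h^2.\tag{1}$$

### 2.2. Spline-based sieve estimation for the marginal distribution functions

Fix $p\ge1$. For an interval $J=(a,a')\subset[0,1]$, put $\delta_J(t)=\max\{0,\min(t-a,a'-t)\}$. For $x<y$, define
$$w_J(x,y)=\frac{D^{2p-2}\min(D,y-x)^2}{y-x},\qquad D=\max\{\delta_J(x),\delta_J(y)\},$$
and set $w_J(x,x)=0$. The *cost* of $J$ is
$$c(J)=\int W_J\,dG,\qquad W_J(u,v)=w_J(0,u)+w_J(u,v)+w_J(v,1).\tag{2}$$
Lemma 3 shows that $c(J)$ measures the largest information that one observation carries about a $p$-smooth perturbation supported in $J$.

A partition $\mathcal P$ is given by nodes $0=z_0<\dots<z_N=1$. Its cells are the open intervals between them, and $|\mathcal P|=N$. The *greedy partition at level* $\lambda>0$ is defined by
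$$z_j=\sup\{z\le1:c((z_{j-1},z))\le\lambda\},$$
stopping when $z_j=1$. Let $N_n(G)$ be its number of cells at level $\lambda=1/n$.

Fix a spline order $l\ge3$. Given $\mathcal P$, divide each cell into $l-1$ equal parts. Use all the resulting interior points as simple knots, and give $0$ and $1$ multiplicity $l$. With $B_1,\dots,B_\kappa$ the normalized B-splines of order $l$, the sieve is that of [16]:
$$\Omega(\mathcal P)=\Big\{\sum_{j=1}^\kappa\beta_jB_j:0\le\beta_1\le\dots\le\beta_\kappa\le1\Big\},\qquad\kappa=(l-1)(|\mathcal P|+1).$$

For an integer $m\ge1$, the estimator $\hat F_n$ is computed as follows.

1. Let $\hat c$ be the cost (2) with $G$ replaced by the empirical law of the first $n_1=\lfloor n/2\rfloor$ monitoring pairs. Form its greedy partition at level $1/n$.
2. Add the nodes $j/m$, $0<j<m$, and call the result $\hat{\mathcal P}$.
3. Maximize the log-likelihood of the other $n-n_1$ observations over $\Omega(\hat{\mathcal P})$.

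When the smoothness is unknown, apply this procedure to the first $\lfloor n/2\rfloor$ observations, with $m=\lceil\log n\rceil$ and with each exponent $p'=1+j/\log n\le l-1$, $j=0,1,\dots$. Let $\check F_n$ maximize the log-likelihood of the remaining observations over the convex hull of these estimates and $F_\circ(t)=(1+t)/3$.

### 2.3. Estimator of the association parameter

Now let $(T_1,T_2)$ be independent of $(U_1,V_1,U_2,V_2)$. Suppose that its joint survival function is $C_{\alpha_0}(S_1,S_2)$, where
$$C_\alpha(s,t)=(s^{-\alpha}+t^{-\alpha}-1)^{-1/\alpha}.$$
For $(s,t)\in(0,1]^2$, put
$$\phi_\alpha(s,t;y,z)=yz-C_\alpha(s,t)-\partial_sC_\alpha(s,t)(y-s)-\partial_tC_\alpha(s,t)(z-t).$$

Split the subjects into two halves. For subject $i$, let $\hat S_r=\max(1-\hat F_r,1/n)$, where $\hat F_r$ estimates margin $r$ from the half not containing $i$. Define the observable quantity
$$\hat\psi_i(\alpha)=\sum_{x=U_{1i},V_{1i}}\ \sum_{x'=U_{2i},V_{2i}}\phi_\alpha\big(\hat S_1(x),\hat S_2(x');1_{[T_{1i}>x]},1_{[T_{2i}>x']}\big).$$
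Let $\tilde\alpha$ minimize $|\sum_i\hat\psi_i(\alpha)|$ over a compact interval $\mathcal A\subset(0,\infty)$. Its standard error is
$$\widehat{\rm se}=\Big\{\sum_i\hat\psi_i(\tilde\alpha)^2\Big\}^{1/2}\Big/\Big|\sum_i\partial_\alpha\hat\psi_i(\tilde\alpha)\Big|.$$

## 3. Asymptotic Properties

Let $p>1$, $k=\lceil p\rceil-1$, $0<b<1$ and $M>0$. Let $\mathcal H=\mathcal H(p,b,M)$ consist of the $F_0\in\mathcal F$ that satisfy the following two conditions.

(C1) $F_0'\ge b$ on $[0,1]$.

(C2) $F_0$ has $k$ derivatives, and $|F_0^{(k)}(s)-F_0^{(k)}(t)|\le M|s-t|^{p-k}$ on $[0,1]$.

The next condition, which is assumed in [16], is used only where it is named.

(C3) $\min(U,V-U,1-V)\ge\eta$ almost surely, for some $\eta>0$.

The minimax risk under $G$ is
$$R_n(G)=\inf_{\tilde F}\sup_{F_0\in\mathcal H}E\,h^2(\tilde F,F_0).$$
The infimum is over all $\mathcal F$-valued estimators, including those that know $G$.

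**Theorem 1.** *Let $p>1$ and $l\ge p+1$. There are positive constants $m_0,K_1,K_2$, depending only on $(p,l,b,M)$, such that for every $G$, every $n\ge2$ and every $m\ge m_0$,*
$$K_1\frac{N_n(G)}n\le R_n(G)\le\sup_{F_0\in\mathcal H}E\,h^2(\hat F_n,F_0)\le K_2\frac{N_n(G)+m}n.$$
*The upper bound also holds for the loss $d_1^2$. Under (C3) so does the lower bound, with $K_1$ depending also on $\eta$.*

Since $N_n(G)\ge1$, the choice $m=m_0$ makes the two sides agree up to a constant. Thus no other knots, and no other estimator, can reduce the maximal Hellinger risk by more than a constant factor under any monitoring distribution. Cubic splines cover $1<p\le3$.

**Theorem 2.** *For $1<p\le l-1$ there is $K_3$, depending only on $(p,l,b,M)$, such that for every $G$ and every $n\ge4$,*
$$\sup_{F_0\in\mathcal H}E\,h^2(\check F_n,F_0)\le K_3\Big\{R_n(G)+\frac{\log n}n\Big\}.$$

**Remark 1.** The case $p=1$ of [16] lies outside these theorems, but Lemma 1 covers it. Take $m\asymp n^{1/3}$ equally spaced knots. The spline whose coefficients are the values of a Lipschitz $F_0$ at the knot averages is in the sieve and is uniformly within $O(1/m)$ of $F_0$. Under (C1) and (C3), Lemma 1 with (1) and (9) then gives $d_1=O_p(n^{-1/3})$.

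For the association parameter we assume the following.

(D1) Both margins belong to $\mathcal H(p,b,M)$ with $1<p\le l-1$. They are estimated by $\check F$, or by $\hat F$ with a fixed $m\ge m_0$.

(D2) $0<V_r<1$ almost surely for $r=1,2$, and $\alpha_0$ is interior to $\mathcal A$.

Let $\psi_i$ be $\hat\psi_i$ with $S_r$ in place of $\hat S_r$.

**Theorem 3.** *Under (D1) and (D2), for any fixed joint law of the monitoring times,*
$$\sqrt n(\tilde\alpha-\alpha_0)\to_dN(0,\sigma^2),\qquad\sigma^2=\frac{E\psi_1(\alpha_0)^2}{\{E\partial_\alpha\psi_1(\alpha_0)\}^2}\in(0,\infty),$$
*and $(\tilde\alpha-\alpha_0)/\widehat{\rm se}\to_dN(0,1)$.*

**Remark 2.** By Step 1 of the proof, $C_\alpha(s,t)$ is Lipschitz on $\mathcal A\times(0,1]^2$. The error of the joint survival estimator $C_{\tilde\alpha}(\hat S_1,\hat S_2)$ is therefore at most the sum of the two marginal errors plus $O_p(n^{-1/2})$.

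## 4. Examples

The nodes can be found by bisection, and the sieve estimator maximizes a concave function over a simplex. The following corollary evaluates the resulting risk. Write $\Gamma$ for the sum of the marginal laws of $U$ and $V$.

**Corollary 1.** *Let $p>1$.*

*(a) $\sup_GR_n(G)\asymp n^{-(2p-1)/(2p)}$.*

*(b) If $\Gamma$ is carried by $r$ points, then $R_n(G)=O((r+1)/n)$, uniformly in their positions and weights.*

*(c) Let $G$ be fixed and satisfy (C3). If $\Gamma$ has a nonzero absolutely continuous part, then $R_n(G)\asymp n^{-2p/(2p+1)}$. Otherwise $R_n(G)=o(n^{-2p/(2p+1)})$.*

*(d) Let (C3) hold, and let $0\le\gamma\le1$. If the support of $\Gamma$ can be covered by $O(\epsilon^{-\gamma})$ intervals of length $\epsilon$ as $\epsilon\to0$, then $R_n(G)=O(n^{-2p/(2p+\gamma)})$.*

By Theorem 1, $\hat F_n$ with $m=m_0$ attains all these rates. Part (a) gives $d_1(\hat F_n,F_0)=O_p(n^{-(2p-1)/(4p)})$ with no condition on $G$. This is faster than the best rate in [16] for every $p>1$.

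## 5. Discussion

The rate of the sieve estimator is governed by one explicit number, $N_n(G)$, and the partition that defines this number also supplies optimal knots.

Some questions remain. We keep (C1), and we do not claim minimaxity in $d_1$ when (C3) fails. Theorem 3 concerns a new estimator rather than the pseudo-likelihood estimator of [16]. It does not assert efficiency, and it excludes $\alpha_0=0$. We have not optimized the constants or studied the procedures by simulation.

## Appendix

Below, $K$ is a constant that may change between occurrences. Until the proof of Corollary 1 it depends only on $(p,l,b,M)$. We write $N=N_n(G)$, and $P$ for expectation over one observation.

**Lemma 1.** *Let $\Omega\subset\mathcal F$ be a nonrandom compact convex set of continuous functions, of dimension at most $\kappa$, containing $F_\circ$. Let $\hat F$ maximize the log-likelihood of $n$ observations over $\Omega$, and put $h_*=\min_{F\in\Omega}h(F,F_0)$. For all $F_0\in\mathcal F$, all $G$ and all $x>0$,*
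$$\Pr\{h(\hat F,F_0)>21h_*+19\sqrt{(\kappa+x)/n}\}\le e^{-x}.$$
*Consequently $E\,h^2(\hat F,F_0)\le K\{h_*^2+(\kappa+1)/n\}$.*

**Proof.** With $0/0=0$, define
$$\rho^2(F,\bar F)=\int\frac{(q_F-q_{\bar F})^2}{q_F+q_{\bar F}}\,d\mu.$$
Then $h\le\rho$, and $\rho^2$ is convex and continuous in each argument. The identity
$$\frac{(y-z)^2}{y+z}=2\int_0^\infty(ye^{-yt}-ze^{-zt})^2dt$$
shows that $\rho$ satisfies the triangle inequality.

Let $F_*$ attain $h_*$, write $q_*=q_{F_*}$, and put
$$\zeta_F=\frac{q_F-q_*}{q_F+q_*},\qquad Z(F)=\sum_i\zeta_F(X_i).$$
Then $|\zeta_F|\le1$, $Z$ is concave, and $Z(F_*)=0$.

The likelihood at $F_\circ$ is almost surely positive, so $s_i=q_*(X_i)/q_{\hat F}(X_i)$ is finite. Differentiating the log-likelihood at $\hat F$ towards $F_*$ gives $\sum_i(1-s_i)\ge0$. Since $(1-s)/(1+s)\ge(1-s)/2$ for $s\ge0$, we obtain $Z(\hat F)\ge0$.

Write $r=\rho(F,F_*)$. We have $\int\zeta_Fq_*\,d\mu=-r^2/2$ and $\int\zeta_F^2q_*\,d\mu\le r^2$. The triangle and Cauchy–Schwarz inequalities in $L_2(\mu)$ then give
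$$P\zeta_F^2\le(r+h_*)^2,\qquad|P\zeta_F+r^2/2|\le h_*(2r+h_*).\tag{3}$$

Set $\tau=20h_*+19\sqrt{(\kappa+x)/n}$, and let
$$\mathcal B=\{F\in\Omega:\rho(F,F_*)\le\tau\},\qquad\mathcal B'=\{F\in\mathcal B:\rho(F,F_*)\ge3\tau/4\}.$$
For $F\in\mathcal B$ and $\bar F\in\mathcal B'$, put $\xi=\zeta_{\bar F}-\zeta_F/64$. By (3) and $h_*\le\tau/20$, we have $P\zeta_{\bar F}\le-0.2\tau^2$ and $P\zeta_F\ge-0.61\tau^2$. Hence $P\xi\le-0.19\tau^2$. Also $P\xi^2\le1.14\tau^2$. Using $e^y\le1+y+0.6y^2$ for $|y|\le0.2$, we get $Pe^{\xi/6}\le e^{-\tau^2/80}$.

The convex set $\mathcal B$ has positive volume in the affine hull of $\Omega$. Let $\nu$ be the uniform probability on it. By Fubini's theorem,
$$\Xi=\int_{\mathcal B'}e^{Z/6}d\nu\int_{\mathcal B}e^{-Z/384}d\nu\quad\text{satisfies}\quad E\,\Xi\le e^{-n\tau^2/80}.$$

Suppose that $\rho(\hat F,F_*)>\tau$. The segment from $F_*$ to $\hat F$ contains a point $F_1$ with $\rho(F_1,F_*)=\tau$, and $Z(F_1)\ge0$ by concavity. For $F\in\mathcal B$, let $F^\sharp=(63F_1+F)/64\in\mathcal B$. Convexity gives $\rho^2(F^\sharp,F_1)\le(2\tau)^2/64$, so $F^\sharp\in\mathcal B'$. Concavity gives $Z(F^\sharp)\ge Z(F)/64$. The map $F\mapsto F^\sharp$ has Jacobian at least $64^{-\kappa}$. Therefore
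$$\Xi\ge64^{-\kappa}\int_{\mathcal B}e^{Z/384}d\nu\int_{\mathcal B}e^{-Z/384}d\nu\ge64^{-\kappa}.$$
By Markov's inequality, this has probability at most $64^\kappa e^{-n\tau^2/80}\le e^{-x}$. Finally, $h(\hat F,F_0)\le\rho(\hat F,F_*)+h_*$. □

**Lemma 2.** *Let $p\ge1$.*

*(i) The greedy partition at level $\lambda$ is finite. Its cells have cost at most $\lambda$, and all but the last have cost exactly $\lambda$.*

*(ii) For any partition $\mathcal Q$, the number of greedy cells is at most*
$$|\mathcal Q|+\frac2\lambda\sum_{J\in\mathcal Q}c(J).\tag{4}$$

*(iii) If $z\in J=(a,a')$ and $r=\delta_J(z)$, then*
$$c(J)\le9^p\{c((a,z))+c((z,a'))+c((z-r,z+r))\}.$$

**Proof.** As a function of $D$, $w_J$ is continuous and nondecreasing, and
$$w_J\le D^{2p-1}\le(|J|/2)^{2p-1}.\tag{5}$$
So $c$ is monotone under inclusion, continuous in the endpoints, and uniformly small on short intervals. This proves (i).

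If $J_1,J_2,\dots$ are disjoint open subintervals of $J$, at most two of them contain $x$ or $y$. Hence $\sum_jw_{J_j}(x,y)\le2w_J(x,y)$, and $\sum_jc(J_j)\le2c(J)$. At most $|\mathcal Q|$ greedy cells either contain a node of $\mathcal Q$ or come last. Every other greedy cell has cost $\lambda$ and lies in a cell of $\mathcal Q$. This proves (ii).

For (iii), use $\delta_J(t)\le r+|t-z|$. If $|t-z|\le r/2$, then $\delta_J(t)\le3\delta_{(z-r,z+r)}(t)$. If $z+r/2<t<a'$, then
$$\delta_J(t)\le\min\{3(t-z),a'-t\}\le3\delta_{(z,a')}(t).$$
The left side is symmetric. Tripling $D$ multiplies $w_J$ by at most $9^p$, which gives (iii). □

For a function $g$, put $Q_g(x,y)=\{g(y)-g(x)\}^2/(y-x)$, with $Q_g(x,x)=0$, and
$$\|g\|_G^2=\int\{Q_g(0,u)+Q_g(u,v)+Q_g(v,1)\}\,dG.$$
Call $g\in C^k(\mathbb R)$ an *$L$-bump on $J$* if it vanishes outside $J$ and $|g^{(k)}(s)-g^{(k)}(t)|\le L|s-t|^{p-k}$ for all $s,t$. Integrating from the nearer endpoint of $J$ gives
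$$|g|\le L\delta_J^p,\qquad|g'|\le L\delta_J^{p-1}.\tag{6}$$

**Lemma 3.** *Let $p>1$. Every $L$-bump on $J$ satisfies $\|g\|_G^2\le4^pL^2c(J)$. Conversely, there is $L_p$, depending only on $p$, such that every $J$ carries an $L_p$-bump with $\|g\|_G^2\ge c(J)/16$.*

**Proof.** If $y-x\ge D$, then (6) gives $|g(y)-g(x)|\le2LD^p$. Otherwise $\delta_J\le2D$ on $[x,y]$, and $|g(y)-g(x)|\le L(2D)^{p-1}(y-x)$. In both cases $Q_g\le4^pL^2w_J$.

For the converse, let $g_1(t)=(1-t^2)_+^p$ and $g_2(t)=tg_1(t)$. These are $L_p$-bumps on $(-1,1)$ for some $L_p$. Take real $x,y$ with $|x|\le|y|$ and $D=1-|x|>0$, and put $A_j=|g_j(x)-g_j(y)|$. We claim that
$$A_1+A_2\ge\tfrac12D^{p-1}\min(D,|x-y|).\tag{7}$$
If $|y|\ge1$, then $A_1=g_1(x)\ge D^p$. If $|y|<1$, the identity
$$g_2(x)-g_2(y)=(x-y)g_1(x)+y\{g_1(x)-g_1(y)\}$$
gives $A_1+A_2\ge|x-y|D^p$. This proves (7) when $D\ge1/2$ or $|x-y|\ge1/2$. In the remaining case, $x$ and $y$ have the same sign and $|x+y|\ge1$. Then
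$$A_1\ge(1-x^2)^{p-1}(y^2-x^2)\ge D^{p-1}|x-y|.$$

For $J=(z-r,z+r)$, the functions $r^pg_j((t-z)/r)$ are $L_p$-bumps on $J$. By (7) and scaling, their two $Q$-functions have sum at least $w_J/8$. Integrate, and take the function with the larger norm. □

**Lemma 4.** *Let $l\ge p+1$. There is $m_0=m_0(p,l,b,M)$ with the following property. If $F_0\in\mathcal H$ and all cells of $\mathcal P$ have length at most $1/m_0$, then some $S\in\Omega(\mathcal P)$ satisfies*
$$h^2(S,F_0)\le K\sum_{J\in\mathcal P}c(J).$$

**Proof.** Splines of order $l$ on $[0,1]$ with simple interior knots $j/(l-1)$ form a space of dimension $2l-2$. Such a spline is determined by its derivatives of orders $0,\dots,l-2$ at the two endpoints. Indeed, if these vanish, its extension by zero has the form $\sum_{j=0}^{l-1}a_j(t-j/(l-1))_+^{l-1}$ and vanishes for $t>1$. The $l$ polynomials $(t-j/(l-1))^{l-1}$ are linearly independent, so every $a_j$ is zero.

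Note that $k\le l-2$. Solving this interpolation problem on each cell gives a spline $S$, with the knots of $\Omega(\mathcal P)$, such that at every node $z$ of $\mathcal P$,
$$S^{(j)}(z)=F_0^{(j)}(z)\quad(j\le k),\qquad S^{(j)}(z)=0\quad(k<j\le l-2).$$

Fix a cell $J$, and let $\pi$ be the Taylor polynomial of $F_0$ of degree $k$ at its left endpoint. At both endpoints, $|(S-\pi)^{(j)}|\le M|J|^{p-j}$ for $j\le k$, and the derivatives of orders $k+1,\dots,l-2$ vanish. Rescaling $J$ to $[0,1]$ and using equivalence of norms gives $|S^{(k+1)}|\le K|J|^{p-k-1}$ almost everywhere on $J$. Thus $e_J=(S-F_0)1_J$ is a $K$-bump on $J$.

We next check the coefficient constraints. For any knots, each B-spline coefficient of a spline is bounded by a constant, depending only on the order, times the supremum of the spline on the support of that B-spline [5, Chapter XI]. Apply this to $S'-F_0'(t)$, where $t$ is a point of the support in question. That support has length at most $l/m_0$.

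By (6), $|S'-F_0'|\le Km_0^{1-p}$. By (C2) and $0\le F_0\le1$, the function $F_0'$ is Hölder of exponent $\min(1,p-1)$ with constant $K$. Hence every coefficient of $S'$ is at least $b-Km_0^{-\min(1,p-1)}$, which is positive for large $m_0$. These coefficients are positive multiples of the differences $\beta_j-\beta_{j-1}$ of the coefficients of $S$. Also $\beta_1=F_0(0)\ge0$ and $\beta_\kappa=F_0(1)\le1$. So $S\in\Omega(\mathcal P)$.

The function $e=S-F_0$ vanishes at $0$ and $1$. By (C1), the three values of $q_{F_0}$ are at least $bu$, $b(v-u)$ and $b(1-v)$. Since $(\sqrt y-\sqrt z)^2\le(y-z)^2/z$, we obtain $h^2(S,F_0)\le\|e\|_G^2/b$. At most two of the $e_J$ contribute to an increment of $e$, so $\|e\|_G^2\le2\sum_J\|e_J\|_G^2$. Lemma 3 completes the proof. □

**Lemma 5.** *Let $\hat{\mathcal P}$ be a random partition whose cells all satisfy $\hat c(J)\le1/n$. Then*
$$E\sum_{J\in\hat{\mathcal P}}c(J)\le K\,\frac{E|\hat{\mathcal P}|+N}n.$$

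**Proof.** Put $A=3\cdot9^p$ and fix $\lambda\ge1/n$. By (4), the greedy partition for $c$ at level $\lambda$ has at most $3N$ cells. Form a nonrandom family $\mathcal D_\lambda$ from:

- its cells of cost exactly $\lambda$;
- for each interior node $z$, the smallest interval in $[0,1]$ centred at $z$ with cost $\lambda$, if one exists.

Then $|\mathcal D_\lambda|\le6N$.

Every interval $J$ with $c(J)>A\lambda$ contains a member of $\mathcal D_\lambda$. To see this, note first that $J$ must contain a node. If it contains two, it contains a cell of cost $\lambda$. If it contains exactly one node $z$, the pieces on either side of $z$ have cost at most $\lambda$. Lemma 2(iii) then gives a subinterval centred at $z$ with cost greater than $\lambda$.

The cells of $\hat{\mathcal P}$ are disjoint and $\hat c$ is monotone. Therefore
$$\#\{J\in\hat{\mathcal P}:c(J)>A\lambda\}\le\#\{J'\in\mathcal D_\lambda:\hat c(J')\le1/n\}.$$
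By (5), $0\le W_{J'}\le2$, so $Pe^{-W_{J'}/2}\le1-\lambda/4$. Since $n/3\le n_1\le n$, Markov's inequality gives
$$\Pr\{\hat c(J')\le1/n\}\le e^{1/2}(1-\lambda/4)^{n_1}\le2e^{-n\lambda/12}.$$
Integrating the counts over $\lambda>0$ yields
$$E\sum_{J\in\hat{\mathcal P}}c(J)\le\frac{A\,E|\hat{\mathcal P}|}n+12AN\int_{1/n}^\infty e^{-n\lambda/12}d\lambda.\qquad\square$$

**Proof of Theorem 1.** *Upper bound.* Apply (4) to $\hat c$, taking for $\mathcal Q$ the greedy partition for $c$ at level $1/n$. Since $E\hat c(J)=c(J)$ for fixed $J$, this gives $E|\hat{\mathcal P}|\le3N+m$.

Condition on the first $n_1$ observations. The sieve is then nonrandom, and it contains $F_\circ$. Lemmas 1 and 4 give
$$E\,h^2(\hat F_n,F_0)\le K\,E\Big\{\sum_{J\in\hat{\mathcal P}}c(J)+\frac{|\hat{\mathcal P}|}n\Big\}.$$
By Lemma 5, the right side is at most $K(N+m)/n$.

*Lower bound.* We use a form of Assouad's method [15]. If $h^2(F,\bar F)\le1/(2n)$, the two laws of the sample have Hellinger affinity at least $3/4$. By Le Cam's inequality, the integral of the minimum of their densities is at least $\frac12(3/4)^2>1/4$. Hence, for any statistic $\theta$ and points $a,\bar a$ in a Hilbert space,
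$$\tfrac12\{E_F\|\theta-a\|^2+E_{\bar F}\|\theta-\bar a\|^2\}\ge\|a-\bar a\|^2/16.\tag{8}$$

Let $J_1,\dots,J_{N-1}$ be the greedy cells for $c$ at level $1/n$, omitting the last. By Lemma 3, $J_j$ carries an $L_p$-bump $f_j$ with
$$\frac1{16n}\le\|f_j\|_G^2\le\frac{4^pL_p^2}n.$$
For $\omega\in\{-1,1\}^{N-1}$, put
$$F_\omega(t)=t+\epsilon\sum_j\omega_jf_j(t).$$
The supports are disjoint, so $F_\omega^{(k)}$ has Hölder constant at most $2\epsilon L_p$. By (6), $|F_\omega'-1|\le\epsilon L_p$. For a small $\epsilon=\epsilon(p,b,M)$, we therefore have $F_\omega\in\mathcal H$ and $1/2\le F_\omega'\le3/2$. Moreover, $F_\omega(0)=0$ and $F_\omega(1)=1$.

Let $\omega^j$ be $\omega$ with its $j$th sign reversed. Fix a point $(u,v,\Delta)$, and let $(x,y)$ be $(0,u)$, $(u,v)$ or $(v,1)$ according as $\Delta=1,2,3$. At this point,
$$\tfrac23\epsilon^2Q_{f_j}(x,y)\le\big(\sqrt{q_{F_\omega}}-\sqrt{q_{F_{\omega^j}}}\big)^2\le2\epsilon^2Q_{f_j}(x,y).$$
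After decreasing $\epsilon$, the right inequality gives $h^2(F_\omega,F_{\omega^j})\le1/(2n)$.

For any estimator $\tilde F$, apply (8) to the value of $\sqrt{q_{\tilde F}}$ at the fixed point, and average over $\omega$. For every $j$,
$$2^{-(N-1)}\sum_\omega E_{F_\omega}\big(\sqrt{q_{\tilde F}}-\sqrt{q_{F_\omega}}\big)^2\ge\frac{\epsilon^2}{24}Q_{f_j}(x,y).$$
At most two indices have $Q_{f_j}(x,y)\ne0$. So the left side is at least $(\epsilon^2/48)\sum_jQ_{f_j}(x,y)$. Integrating with respect to $\mu$ gives
$$R_n(G)\ge\frac{\epsilon^2}{48}\sum_j\|f_j\|_G^2\ge\frac{\epsilon^2(N-1)}{768\,n}.$$

To cover $N=1$, take $F(t)=(1-b)/2+bt$ and $\bar F=F+\epsilon'/\sqrt n$, with $\epsilon'=(1-b)/4$. Both belong to $\mathcal H$. Under both, the first and third values of $q$ are at least $(1-b)/4$, and the second values agree. Thus
$$\frac{\epsilon'^2}{2n}\le h^2(F,\bar F)\le\frac1{2n}.$$
Applying (8) in $L_2(\mu)$ gives $R_n(G)\ge\epsilon'^2/(32n)$. The two lower bounds together prove $R_n(G)\ge K_1N/n$.

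*The loss $d_1^2$.* The upper bound follows from (1). Under (C1) and (C3), $q_{F_0}\ge b\eta$ almost everywhere. Hence, for every $F\in\mathcal F$,
$$h^2(F,F_0)\le\frac3{b\eta}\,d_1^2(F,F_0).\tag{9}$$
This transfers the lower bound. □

**Proof of Theorem 2.** Since $h^2\le2$, we may assume $\log n\ge m_0$. Put $n'=\lfloor n/2\rfloor$. Choose the grid exponent $p'$ with $p-1/\log n\le p'\le p$, and let $c'$ and $\hat c'$ be the costs with this exponent.

Because $D\le1$, we have $\hat c\le\hat c'$. In the other direction, $D^{2p'-2p}\le e^2$ when $D\ge1/n$, while (5) applies when $D<1/n$. Therefore
$$c'(J)\le e^2c(J)+3/n.$$
Apply (4) to $\hat c'$ at level $1/n'$, with $\mathcal Q$ the greedy partition for $c$ at level $1/n$. The partition used by the candidate with exponent $p'$ then has expected size at most $K(N+\log n)$. All its cells satisfy $\hat c\le1/n'$. Also $N_{n'}(G)\le3N$, by (4).

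Lemmas 1, 4 and 5, with sample size $n'$ and the true exponent $p$, bound the risk of this candidate by $K(N+\log n)/n$. Given the first $n'$ observations, the convex hull defining $\check F_n$ has dimension at most $l\log n$. A second application of Lemma 1 gives
$$E\,h^2(\check F_n,F_0)\le K(N+\log n)/n.$$
The lower bound of Theorem 1 finishes the proof. □

**Proof of Corollary 1.** By Theorem 1, it suffices to estimate $N$.

(a) For $r$ equal cells, (4) and (5) give $N\le r+12nr^{1-2p}$. The choice $r=\lceil n^{1/(2p)}\rceil$ yields $N\le Kn^{1/(2p)}$.

Conversely, let $r=\lfloor n^{1/(2p)}\rfloor$, and let $G$ be uniform on the pairs $((j-1)/r,j/r)$, $1\le j\le r$. An interval $J$ of length at least $5/r$ contains a grid point $x$ with $\delta_J(x)\ge2/r$. The pair $(x,x+1/r)$ contributes at least $2^{2p-2}r^{-2p}>1/n$ to $c(J)$. So every greedy cell is shorter than $5/r$, and $N\ge r/5$.

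(b) Put nodes at the $r$ points. All costs vanish, so (4) gives $N\le r+1$.

For (c) and (d), the definition (2) and (C3) give
$$\int\delta_J^{2p}\,d\Gamma\le c(J)\le\frac2\eta\int\delta_J^{2p}\,d\Gamma.\tag{10}$$

(d) Use the endpoints of the covering intervals as nodes. Then (4) and (10) give $N=O(\epsilon^{-\gamma}+n\epsilon^{2p})$. Take $\epsilon=n^{-1/(2p+\gamma)}$.

(c) Put $\epsilon_n=n^{-1/(2p+1)}$. Part (d) with $\gamma=1$ gives $N=O(1/\epsilon_n)$.

Suppose that $\Gamma$ has an absolutely continuous part with density at least $a>0$ on a set $Y$ of positive measure. On at least half of $Y\cap J$ we have $\delta_J\ge|Y\cap J|/4$. By (10), every greedy cell satisfies
$$1/n\ge\tfrac a2\,|Y\cap J|\,(|Y\cap J|/4)^{2p}.$$
Hence $|Y\cap J|=O(\epsilon_n)$ uniformly over cells, and $N$ is at least of order $1/\epsilon_n$.

Suppose instead that $\Gamma$ is singular, and fix $0<\theta<1$. There is a finite union $Y$ of intervals with $|Y|\le\theta^{2p+1}$ and $\Gamma(Y^c)\le\theta^{2p+1}$. Use cells of length at most $\theta\epsilon_n$ in $Y$, and at most $\epsilon_n/\theta$ elsewhere. This needs $2\theta/\epsilon_n+O(1)$ cells. By (10), $n$ times their total cost is at most $6\theta/(\eta\epsilon_n)$. Now apply (4), and let $n\to\infty$ and then $\theta\to0$. □

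**Proof of Theorem 3.** Constants may now depend on $\mathcal A$. Write $C=C_\alpha$, and let subscripts $s,t$ denote partial derivatives.

*Step 1: derivatives.* On $(0,1]^2$ we have $C\le\min(s,t)$ and $C_s=(C/s)^{1+\alpha}\in[0,1]$. Differentiating again gives
$$|C_{ss}|\le\frac{1+\alpha}s,\qquad|C_{st}|\le\frac{1+\alpha}{\sqrt{st}}.$$
The symmetric statements hold for $t$.

Put $y=t^\alpha$, $z=(s/t)^\alpha$ and $x=z(1-y)$. Then
$$C=s(1+x)^{-1/\alpha},\qquad C_s=(1+x)^{-1-1/\alpha},\qquad\alpha\,\partial_\alpha x=x\log z-zy\log y.$$
Here $|zy\log y|\le x$. If $z\le2$, then $x|\log z|\le2$. If $z>2$, then $y\le1/z<1/2$, so $z\le2x$. Thus
$$|\partial_\alpha x|\le K(1+x)\{1+\log(1+x)\}.$$
It follows that $\partial_\alpha C$, $\partial_\alpha C_s$ and, by symmetry, $\partial_\alpha C_t$ are bounded. So $\phi_\alpha$ and $\partial_\alpha\phi_\alpha$ are bounded and continuous on $\mathcal A\times(0,1]^2$.

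With $a=s^{-\alpha}$, $a'=t^{-\alpha}$ and $\chi(a)=a\log a$,
$$\partial_\alpha\log C=\frac{\chi(a+a'-1)-\chi(a)-\chi(a')}{\alpha^2(a+a'-1)}.$$
By strict convexity of $\chi$, this is nonnegative, and it is positive when $s,t<1$.

*Step 2: the remainder.* For two points of $(0,1]^2$, let
$$R=C(s_0,t_0)-C(s,t)-C_s(s,t)(s_0-s)-C_t(s,t)(t_0-t).$$
We claim that
$$|R|\le K\{(\sqrt s-\sqrt{s_0})^2+(\sqrt t-\sqrt{t_0})^2\}.\tag{11}$$
Call $s$ *close* if $1/2\le s_0/s\le2$, and likewise for $t$. The quantity $6(\sqrt s-\sqrt{s_0})^2$ bounds $(s-s_0)^2/s$ when $s$ is close, and bounds $|s-s_0|$ otherwise. If both coordinates are close, Taylor's theorem and Step 1 give (11). If $s$ is not close, then
$$|R|\le2|s-s_0|+|C(s,t_0)-C(s,t)-C_t(s,t)(t_0-t)|.$$
The last term is at most $K(t-t_0)^2/t$ when $t$ is close, and at most $2|t-t_0|$ otherwise. The remaining case is symmetric.

*Step 3: replacing the margins.* By (C1) and (D2), $0<S_r(V_r)<1$ and $S_r(U_r)>0$. Condition on the half not containing subject $i$, and on the monitoring times of subject $i$. Each term of $\hat\psi_i(\alpha_0)$ then has conditional mean $R$, with $(s,t)$ the estimated and $(s_0,t_0)$ the true survival probabilities.

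The survival probability at $V_r$ is the third value of $q$, and that at $U_r$ is the sum of the last two values. Hence, for $x=U_r$ or $V_r$, the mean of $(\hat S_r^{1/2}(x)-S_r^{1/2}(x))^2$ given the other half is at most $2h^2(\hat F_r,F_{0,r})+2/n$. Here $F_{0,r}=1-S_r$. By (11), Theorems 1 and 2, and Corollary 1(a),
$$E\{\hat\psi_i(\alpha_0)\mid\text{other half}\}=O_p(n^{-(2p-1)/(2p)})=o_p(n^{-1/2}).$$

The same bounds show that $\hat S_r(x)\to S_r(x)$ in probability at the monitoring times. By Step 1 and bounded convergence,
$$E\sup_{\alpha\in\mathcal A}\{|\hat\psi_i-\psi_i|^2+|\partial_\alpha\hat\psi_i-\partial_\alpha\psi_i|\}\to0.\tag{12}$$
Since $E\psi_i(\alpha_0)=0$, the conditional Chebyshev inequality on each half gives
$$n^{-1/2}\sum_i\hat\psi_i(\alpha_0)=n^{-1/2}\sum_i\psi_i(\alpha_0)+o_p(1).\tag{13}$$

*Step 4: the limit.* By (12) and the uniform law of large numbers, $n^{-1}\sum_i\hat\psi_i$ and its derivative converge uniformly in probability to $\Psi$ and $\Psi'$, where
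$$\Psi(\alpha)=E\sum_{x,x'}(C_{\alpha_0}-C_\alpha)(S_1(x),S_2(x')).$$
Clearly $\Psi(\alpha_0)=0$. By Step 1, $\Psi'<0$, since the term with $(x,x')=(V_1,V_2)$ has strictly negative derivative and the others have nonpositive derivative. Thus $\tilde\alpha$ is consistent, and it solves the estimating equation with probability tending to one. The mean value theorem, (13) and the central limit theorem give the normal limit. By (12), $n\,\widehat{\rm se}^2\to_p\sigma^2$.

It remains to show that $\sigma^2>0$. Let $Y_r=1_{[T_r>U_r]}+1_{[T_r>V_r]}$. Given the monitoring times, $\psi_1(\alpha_0)$ equals $Y_1Y_2$ minus a function of $Y_1$ and a function of $Y_2$. Each $Y_r$ takes at least two values with positive probability. All four combinations of these values have positive probability, because the Clayton density is positive. So $\psi_1(\alpha_0)$ is not almost surely constant. ■
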